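# The Sharp Approximation Cost of Structure Preservation in Reconstructing Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown Hamiltonian system can be reconstructed by fitting a polynomial to the Hamiltonian, or by fitting each component of the vector field separately. The first approach is structure-preserving, but it searches a smaller space. We determine how much accuracy this can cost. On a hypercube of dimension $m$, with total degree $n$, the worst ratio of the two approximation errors equals $\min\{m^{1/2},n^{1/4}\}$ up to explicit absolute constants. On every box, regardless of its side lengths, the supremum of the ratio over $n$ lies between $\sqrt m$ and $3\sqrt m$. For an arbitrary downward closed polynomial space with $N$ unknowns, the ratio is $O(\sqrt{\log N/\log\log N})$ uniformly in the dimension, and this order is attained. The lower bounds are given by explicit Hamiltonians.

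**Key words.** Hamiltonian systems, structure-preserving method, constrained approximation, Legendre polynomials, accretive operators

## 1. Introduction

Recovery of governing equations from data is commonly posed as an approximation problem for the unknown right-hand side. Sparse regression [2] and polynomial least squares [16] both fit its components one at a time. For Hamiltonian systems one may instead fit a single scalar function and differentiate it, so that the recovered system is again Hamiltonian. This has been done with neural networks [10] and with kernels [12]. Wu, Qin and Xiu [15] introduced a structure-preserving (SP) least squares method of this kind, implemented it with polynomials on boxes, and compared it numerically with the non-SP method of [16].

The error estimate in [15] is expressed through the distance from $\nabla H$ to the *gradients* of polynomials. The non-SP method has access to *all* polynomial vector fields of the same degree. It is natural to ask how much larger the first distance can be than the second.

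Some information is available from other areas. Differentiating the truncated Legendre series of $H$ can lose a factor of order $n^{1/2}$ [3]. The regularized Poincaré operators of Costabel and McIntosh [4] preserve polynomials, and they yield a bound that is independent of $n$ on each fixed box. Such equivalences between constrained and unconstrained approximation are a standard tool for high order finite elements; see [7, Lemma A.1]. Their constants depend on the dimension and on the shape of the domain. The estimates for these operators in [11], which build on [6], grow with the aspect ratio and contain factors exponential in the dimension. On a ball there is no loss at all, by the theory of Sobolev orthogonal polynomials [17, 13, 9]. On product domains these polynomials are constructed recursively [8]. To our knowledge, the size of the loss on a box has not been determined.

In this paper, we show that the loss on a hypercube of dimension $m$ has the exact order $\min\{m^{1/2},n^{1/4}\}$. It is therefore unbounded, although it is bounded when either $m$ or $n$ is fixed. The upper bounds hold for all boxes and all downward closed polynomial spaces, with no dependence on the side lengths. They rest on the observation that differentiation, followed by a shift of the Legendre index, is an accretive operator. This permits a Fourier argument in which no constant is multiplied from one coordinate to the next. Two families of examples then show that the bounds are sharp.

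## 2. Preliminaries

In this section we describe the two reconstructions and define the quantity to be studied.

### 2.1. Hamiltonian Systems and Their Reconstruction

Consider a system with $d$ degrees of freedom,
$$
\frac{d\mathbf x}{dt}=\mathbf J^{-1}\nabla H(\mathbf x),\qquad \mathbf x\in\mathbb R^m,\quad m=2d,
$$
where $\mathbf J$ is the canonical symplectic matrix. The parity of $m$ plays no role in our estimates, so we allow any $m\ge1$. After a translation, the computational domain is a box
$$
D=\prod_{i=1}^m(-1/a_i,\,1/a_i),\qquad a_i>0 .
$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of the uniform probability measure.

Let $\mathcal A\subset\mathbb N_0^m$ be a finite set with at least two elements. We assume that it is *downward closed*: if $\alpha\in\mathcal A$ and $0\le\beta\le\alpha$ componentwise, then $\beta\in\mathcal A$. Set
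$$
\mathbb W=\operatorname{span}\{\mathbf x^\alpha:\alpha\in\mathcal A\},\qquad N=\dim\mathbb W-1 .
$$
The main case is the space $\mathbb W=\mathbb P_n^m$ of polynomials of total degree at most $n$.

Given data $\{\mathbf x_k,\dot{\mathbf x}_k\}_{k=1}^K$, the SP method fits $\mathbf J\dot{\mathbf x}_k$ by $\nabla h(\mathbf x_k)$ in the least squares sense, with $h\in\mathbb W$. The corresponding non-SP method fits the $i$-th component from $\partial_i\mathbb W$, separately for each $i$. For $\mathbb W=\mathbb P_n^m$, it uses all vector fields of degree at most $n-1$.

### 2.2. Problem Setup

For $H$ in the Sobolev space $\mathbb H^1(D)$, define
$$
E_{\rm sp}(H)=\min_{h\in\mathbb W}\|\nabla H-\nabla h\|,\qquad
E_i(H)=\min_{h\in\mathbb W}\|\partial_iH-\partial_ih\|,\qquad
E(H)^2=\sum_{i=1}^mE_i(H)^2 .
$$
Suppose that the states are independent and uniformly distributed and that the data are exact. By the law of large numbers, the errors of the SP and non-SP vector fields converge almost surely to $E_{\rm sp}(H)$ and $E(H)$ as $K\to\infty$. Clearly $E\le E_{\rm sp}$.

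The *cost of structure preservation* is the smallest constant $\Lambda\geq 1$ such that
$$
E_{\rm sp}(H)\le\Lambda\,E(H)\qquad\text{for all }H\in\mathbb H^1(D). \tag{2.1}
$$
We denote it by $\Lambda_n$ when $\mathbb W=\mathbb P^m_n$.

Polynomials are dense in $\mathbb H^1(D)$, so it suffices to prove upper bounds for polynomial $H$. We also allow complex coefficients. This does not change $\Lambda$, since $E_{\rm sp}^2$ and $E^2$ are additive over real and imaginary parts.

### 2.3. Legendre Expansions

Let $L_k$ be the Legendre polynomials, orthonormal for $dx/2$ on $(-1,1)$. For a polynomial $f=\sum_kf_kL_k$ and $k\ge1$, put
$$
w_k=\sum_{l=k,k+2,\dots}\sqrt{2l+1}\,f_l,\qquad\text{so that}\qquad w_k-w_{k+2}=\sqrt{2k+1}\,f_k. \tag{2.2}
$$
The classical differentiation formula reads $f'=\sum_{k\ge1}\sqrt{2k-1}\,w_kL_{k-1}$. Shifting the index, we define
$$
Bf=\sum_{k\ge1}\sqrt{2k-1}\,w_kL_k . \tag{2.3}
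$$
Then $\|Bf\|=\|f'\|$ and $BL_0=0$. The matrix of $B$ is upper triangular, with diagonal entries $\sqrt{4k^2-1}$ for $k\ge1$.

On $D$ we use the orthonormal basis $\phi_\alpha(\mathbf x)=\prod_iL_{\alpha_i}(a_ix_i)$ and write $F=\sum_\alpha F_\alpha\phi_\alpha$. The space $\mathbb W$ is spanned by the $\phi_\alpha$ with $\alpha\in\mathcal A$. Let $\Pi$ be the orthogonal projector onto $\mathbb W$, let $\Pi^\perp=I-\Pi$, and let $B_i$ be $a_iB$ acting on the $i$-th index. Then
$$
B_i\mathbb W\subset\mathbb W,\qquad \|B_iF\|=\|\partial_iF\|,\qquad E_i(H)=\|\Pi^\perp B_iH\|. \tag{2.4}
$$
For the last identity, note that $E_i(H)$ is the distance from $B_iH$ to
$$
B_i\mathbb W=\operatorname{span}\{\phi_\alpha:\alpha\in\mathcal A,\ \alpha_i\ge1\},
$$
and that $B_iH$ has no component with $\alpha_i=0$.

## 3. The Main Results

We now convert the $m$ separate approximations $\Pi B_iH$ into one approximate Hamiltonian and estimate its error.

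### 3.1. Construction

The construction will be used twice, so we state it abstractly. An operator $X$ is *accretive* if $\operatorname{Re}\langle Xf,f\rangle\ge0$ for all $f$. In finite dimensions, $e^{-tX}$ and $(I+tX)^{-1}$ are then contractions for $t\ge0$.

Let $\mathcal X=\mathcal X_1\otimes\dots\otimes\mathcal X_s$ be a tensor product of finite dimensional complex Hilbert spaces. Let $X_j$ be an accretive operator acting on the $j$-th factor. Let $\mathcal W\subset\mathcal X$ be invariant under every $X_j$, with orthogonal projector $P$. For $T>0$, set
$$
R(t)=\prod_{j=1}^s(I+tX_j)^{-3},\qquad G_k=3\int_0^T(I+tX_k)^{-1}R(t)\,dt .
$$
Integrating $R'(t)$ gives $\sum_kG_kX_k=I-R(T)$. For $H\in\mathcal X$, define
$$
h_T=\sum_{k=1}^sG_kPX_kH .
$$
The resolvents leave $\mathcal W$ invariant, so $h_T\in\mathcal W$. Moreover,
$$
H-h_T=R(T)H+\sum_{k=1}^sG_k(I-P)X_kH . \tag{3.1}
$$

**Remark 3.1.** The integral defining $G_k$ is modeled on the regularized Poincaré operator [4], and its estimate below follows the idea of Durán's Fourier argument [6]. Solving $\sum_kG_kX_k=I$ among triangular operators is an operator corona problem in the sense of Arveson [1].

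### 3.2. Analysis

The only external result we need is the dilation theorem of Sz.-Nagy [14, Theorem I.8.1], combined with Stone's theorem. It states that if $e^{-\tau X}$, $\tau\geq0$, is a strongly continuous contraction semigroup on a Hilbert space, then
$$
e^{-\tau X}=V^*e^{-\mathrm i\tau\Xi}V,\qquad\tau\ge0, \tag{3.2}
$$
for an isometry $V$ into another Hilbert space and a self-adjoint operator $\Xi$ on that space.

#### 3.2.1. Accretivity

**Lemma 3.1.** *Let $c_k$, $k\ge1$, be real numbers, and put $c_{-1}=c_0=0$. For every polynomial $f$,*
$$
2\operatorname{Re}\sum_{k\ge1}c_k\sqrt{2k+1}\,w_k\overline{f_k}
=\sum_{k\ge1}c_k(2k+1)|f_k|^2+\sum_{k\ge1}(c_k-c_{k-2})|w_k|^2 . \tag{3.3}
$$
*In particular, $B$ is accretive.*

*Proof.* Multiply the identity
$$
2\operatorname{Re}\,w_k\overline{(w_k-w_{k+2})}=|w_k-w_{k+2}|^2+|w_k|^2-|w_{k+2}|^2
$$
by $c_k$, sum over $k$, and use (2.2). For the positive increasing sequence $c_k=\sqrt{(2k-1)/(2k+1)}$, the left side of (3.3) is $2\operatorname{Re}\langle Bf,f\rangle$ and the right side is nonnegative. ∎

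#### 3.2.2. Stability

**Lemma 3.2.** *In the setting of Section 3.1, every $H\in\mathcal X$ satisfies*
$$
\inf_{h\in\mathcal W}\Big(\sum_{j=1}^s\|X_j(H-h)\|^2\Big)^{1/2}\le3\sum_{k=1}^s\|(I-P)X_kH\| .
$$

*Proof.* We claim that, for each $k$,
$$
\sum_{j=1}^s\|X_jG_kF\|^2\le9\|F\|^2,\qquad F\in\mathcal X. \tag{3.4}
$$
It suffices to prove this with the integral in $G_k$ restricted to $[\varepsilon,T]$, and then to let $\varepsilon\to0$.

Apply (3.2) on each factor, obtaining $V_j$ and $\Xi_j$. Taking Laplace transforms gives
$$
(I+tX_j)^{-q}=V_j^*(I+\mathrm it\Xi_j)^{-q}V_j,\qquad q=1,2,\dots
$$
The corresponding formula for $X_j(I+tX_j)^{-q}$ follows from
$$
tX(I+tX)^{-q}=(I+tX)^{1-q}-(I+tX)^{-q}. \tag{3.5}
$$
Let $V=V_1\otimes\dots\otimes V_s$. The $\Xi_j$ act on different factors, so they have a joint spectral measure. Taking tensor products and integrating in $t$, we obtain $X_jG_k=V^*g_{jk}(\Xi_1,\dots,\Xi_s)V$, where
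$$
g_{jk}(\xi)=3\mathrm i\,\xi_j\int_\varepsilon^T(1+\mathrm it\xi_k)^{-1}\prod_{l=1}^s(1+\mathrm it\xi_l)^{-3}\,dt .
$$
Since $\prod_l(1+t^2\xi_l^2)\ge1+t^2|\xi|^2$, for real $\xi\ne0$ we have
$$
\Big(\sum_j|g_{jk}(\xi)|^2\Big)^{1/2}\le3|\xi|\int_0^\infty(1+t^2|\xi|^2)^{-3/2}dt=3 .
$$
Also $g_{jk}(0)=0$. The spectral theorem now gives (3.4).

By (3.5), $\|X_jR(T)\|\le2/T$. Apply $X_j$ to (3.1), use (3.4) and the triangle inequality, and let $T\to\infty$. ∎

#### 3.2.3. Error bounds

Our first estimate has a constant that is independent of $m$, $D$ and $\mathcal A$.

**Theorem 3.3.** *For every box, every downward closed $\mathcal A$ and every $H\in\mathbb H^1(D)$,*
$$
E_{\rm sp}(H)\le3\sum_{i=1}^mE_i(H).
$$
*Consequently $\Lambda\le3\sqrt m$.*

*Proof.* Let $H$ be a polynomial. Take each $\mathcal X_i$ to be a space of univariate polynomials of degree so large that $\mathcal X$ contains $H$ and $\mathbb W$. By Lemma 3.1 and (2.4), Lemma 3.2 applies with $X_i=B_i$ and $\mathcal W=\mathbb W$. The bound on $\Lambda$ follows from the Cauchy–Schwarz inequality. ∎

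For lattices and other systems with few-body interactions, the dimension drops out.

**Corollary 3.4.** *If $H$ is a sum of functions in $\mathbb H^1(D)$, each depending on at most $r$ variables, then $E_{\rm sp}(H)\le3\sqrt r\,E(H)$.*

*Proof.* We may take the summands to be polynomials. For $S\subset\{1,\dots,m\}$, consider the span of those $\phi_\alpha$ whose nonzero indices occupy exactly the positions in $S$. These spaces are mutually orthogonal and invariant under $\Pi$ and every $B_i$. Hence $E_{\rm sp}^2$ and $E^2$ are additive over the corresponding components of $H$. Only components with $|S|\le r$ occur, and on each of them $E_i=0$ for $i\notin S$. Apply Theorem 3.3 to each component. ∎

When the degree is moderate, $m$ can be replaced by a much smaller number. Define
$$
\kappa=\max\{k\ge 1:\ \text{some }\alpha\in\mathcal A\text{ has at least }k\text{ entries that are }\ge k\}. \tag{3.6}
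$$

**Theorem 3.5.** *For every box and every downward closed $\mathcal A$, we have $\Lambda\le54\sqrt\kappa$.*

*Proof.* See Appendix A. ∎

For total degree spaces, both bounds have the correct order.

**Theorem 3.6.** *Let $\mathbb W=\mathbb P_n^m$.*

*(i) If $D$ is a hypercube, then for all $m,n\ge1$,*
$$
\tfrac1{11}\min\{m^{1/2},n^{1/4}\}\le\Lambda_n\le54\min\{m^{1/2},n^{1/4}\}.
$$

*(ii) For every box $D\subset\mathbb R^m$,*
$$
\sqrt m\le\liminf_{n\to\infty}\Lambda_n\le\sup_n\Lambda_n\le3\sqrt m .
$$

*Proof.* Here $\kappa=\min\{m,\lfloor\sqrt n\rfloor\}$, so the upper bounds follow from Theorems 3.3 and 3.5. The lower bounds are proved in Examples 1 and 2 of Section 4. ∎

We can also express the cost through the number of unknowns alone.

**Corollary 3.7.** *There is an absolute constant $C$ such that*
$$
\Lambda\le C\sqrt{\frac{\log N}{\log\log N}}
$$
*for all dimensions, all boxes and all downward closed $\mathcal A$ with $N\ge16$. The order cannot be improved.*

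*Proof.* The multi-indices below the one in (3.6) all belong to $\mathcal A$. Hence $(\kappa+1)^\kappa\le N+1$, and Theorem 3.5 gives the bound. On the hypercube with total degree $n=m^2$, we have
$$
m^m\le N+1=\binom{m^2+m}{m}\le(e(m+1))^m,
$$
while $\Lambda_n\ge\sqrt m/11$. ∎

**Remark 3.2.** The approximation term in the finite sample estimate of [15] is a bounded multiple of $E_{\rm sp}(H)^2$. It can now be replaced by $18d\,E(H)^2$, where $E(H)^2$ is an explicit tail of the Legendre series of the vector field.

**Remark 3.3.** For total degree $n$, the non-SP method has $\frac{mn}{m+n}(N+1)$ unknowns. Preserving the structure thus divides the number of unknowns by a factor of order $\min\{m,n\}$. On a hypercube, it multiplies the squared approximation error, in the worst case, by a factor of order $\min\{m,\sqrt n\}$.

## 4. Examples

The examples in this section are analytical. The first two prove the lower bounds in Theorem 3.6, and the third shows the role of the domain. Throughout, $\mathbb W=\mathbb P_n^m$.

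### Example 1: A single Legendre product

By scaling, let $D=(-1,1)^m$. We first prove a univariate inequality.

**Lemma 4.1.** *Let $l\ge1$, $Q=2l+1$ and $t\ge144/Q^4$. Every polynomial $f$ satisfies*
$$
\Big(1+\frac{Q\sqrt t}{4\sqrt2}\Big)|f_l|^2\le\|f\|^2+t\|f'\|^2 .
$$

*Proof.* Put $\tau=Q\sqrt t\ge12/Q$ and $s=\lceil\sqrt2/\tau\rceil$. For every integer $0\le j<s$, we have $4j+2\le Q/\sqrt2$. For $j=0$ this holds because $Q\ge3$, and otherwise $4j+2\le6j<6\sqrt2/\tau$. In particular $l-2j\ge1$.

Since $\|f'\|^2=\sum_k(2k-1)|w_k|^2$, one of these $j$ satisfies
$$
(Q-4j-2)|w_{l-2j}|^2+(Q+4j+2)|w_{l+2j+2}|^2\le\|f'\|^2/s .
$$
The reciprocals of the two weights have sum at most $4/Q$. By (2.2) and the Cauchy–Schwarz inequality,
$$
\Big|\sum_{|i|\le j}\sqrt{Q+4i}\,f_{l+2i}\Big|=|w_{l-2j}-w_{l+2j+2}|\le\frac{2\|f'\|}{\sqrt{Qs}} .
$$
Let $Y=(\|f\|^2-|f_l|^2)^{1/2}$. The terms with $i\ne0$ contribute at most $\sqrt{2jQ}\,Y$. Therefore
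$$
|f_l|^2\le\Big(\frac{2\|f'\|}{Q\sqrt s}+\sqrt{2(s-1)}\,Y\Big)^2
\le\Big(\frac4{\tau^2s}+2(s-1)\Big)\big(t\|f'\|^2+Y^2\big).
$$
The first factor on the right is at most $4\sqrt2/\tau$, and the lemma follows. ∎

Let $\rho=\min\{m,\sqrt n\}$. Since $\Lambda_n\ge1$, we may assume $\rho>121$. Put
$$
k=\lfloor\rho\rfloor,\qquad l=\lfloor(n+1)/k\rfloor\ge k,\qquad Q=2l+1 .
$$
Choose $\alpha$ with $|\alpha|=n+1$, whose first $k$ entries lie in $\{l,l+1\}$ and whose other entries vanish. Take $H=\phi_\alpha$. Only the diagonal of $B$ contributes to the errors in (2.4), so
$$
E(H)^2=\sum_{i\le k}(4\alpha_i^2-1)\le kQ(Q+2). \tag{4.1}
$$

To bound $E_{\rm sp}(H)$ from below, work in the space of polynomials of degree at most $n+1$ in each variable. Let $\mathcal L=\sum_iB_i^*B_i$. Its kernel consists of the constants, to which $H$ is orthogonal. For $h\in\mathbb W$, the Cauchy–Schwarz inequality gives
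$$
1=|\langle H-h,H\rangle|^2\le\|\nabla(H-h)\|^2\,\langle\mathcal L^{-1}H,H\rangle .
$$
Because $H$ is a product, it follows that
$$
E_{\rm sp}(H)^{-2}\le\int_0^\infty\langle e^{-t\mathcal L}H,H\rangle\,dt
=\int_0^\infty\prod_{i\le k}\langle e^{-tB^*B}L_{\alpha_i},L_{\alpha_i}\rangle\,dt .
$$
Each factor is at most
$$
\langle(I+tB^*B)^{-1}L_{\alpha_i},L_{\alpha_i}\rangle=\max_{f\ne0}\frac{|f_{\alpha_i}|^2}{\|f\|^2+t\|f'\|^2}\le1 .
$$
For $t\ge144/Q^4$ we use Lemma 4.1, whose conclusion for $l+1$ is stronger than for $l$. This yields
$$
E_{\rm sp}(H)^{-2}\le\frac{144}{Q^4}+\int_0^\infty\Big(1+\frac{Q\sqrt t}{4\sqrt2}\Big)^{-k}dt
=\frac{144}{Q^4}+\frac{64}{Q^2(k-1)(k-2)} .
$$
Combining this with (4.1), $Q>2k$ and $k\ge121$, we obtain
$$
\frac{E(H)^2}{E_{\rm sp}(H)^2}\le\frac1k\Big(1+\frac1k\Big)\Big(36+\frac{64k^2}{(k-1)(k-2)}\Big)\le\frac{103}k\le\frac{121}\rho .
$$
This proves the lower bound in Theorem 3.6(i).

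### Example 2: A wave packet with equally spaced phases

Let $D$ be any box. We assume $m\ge2$, since the case $m=1$ is trivial. By (2.2), the inverse of $B$ on polynomials with mean zero is the banded operator
$$
(Av)_k=\gamma_kv_k-\gamma_{k+1}v_{k+2},\qquad\gamma_k=(4k^2-1)^{-1/2},\qquad k\ge1 .
$$
We set $(Av)_0=0$.

Put $\sigma_n=2n/\sum_ia_i^{-1}$. Choose multi-indices $\alpha^n$ with $|\alpha^n|=n+1$ and $2a_j\alpha_j^n/\sigma_n\to1$ for every $j$. Let $A_j$ be $(\sigma_n/a_j)A$ acting on the $j$-th index. Then $A_jB_j=B_jA_j$ equals $\sigma_n$ times the projector onto the indices with $\alpha_j\ge1$.

For a fixed Laurent polynomial $p=\sum_\beta p_\beta z^\beta$ on the torus $\mathbb T^m$ and large $n$, write
$$
[p]=\sum_\beta p_\beta\,\phi_{\alpha^n-2\beta}.
$$
This map preserves inner products, with the normalized Haar measure on $\mathbb T^m$. Let $p_+$ be the sum of the terms with $\beta_1+\dots+\beta_m\ge1$. As $n\to\infty$,
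$$
\Pi[p]=[p_+],\qquad A_j[p]=[(1-z_j)p]+o(1),\qquad A_j^*[p]=[(1-z_j^{-1})p]+o(1). \tag{4.2}
$$
The error terms involve a fixed finite set of $\beta$, so these relations can be iterated.

Let $\zeta=e^{2\pi\mathrm i/m}$, and define
$$
q_j=\prod_{k\ne j}(1-z_k),\qquad y_j=\sum_{s=1}^{m-1}(m-s)\zeta^{js}z_m^s,\qquad\psi_j=\big((1-z_j^{-1})y_j\big)_+ .
$$
Note that $\sum_{j=1}^my_j=0$. Let $p$ be a polynomial of norm one in the ratios $\eta_j=z_j/z_m$, $j<m$. Multiplication by $p$ commutes with the operation $(\cdot)_+$. We take
$$
H=\sigma_n^{-1}A_1\cdots A_m[p],\qquad u_j=\Pi A_j^*[y_jp].
$$

For every $h\in\mathbb W$ and large $n$,
$$
\sum_j\langle B_jh,u_j\rangle=\sum_j\langle A_jB_jh,[y_jp]\rangle=\sigma_n\Big\langle h,\sum_j[y_jp]\Big\rangle=0 .
$$
Also $\|\nabla(H-h)\|^2=E(H)^2+\sum_j\|\Pi B_jH-B_jh\|^2$. The Cauchy–Schwarz inequality therefore gives
$$
E_{\rm sp}(H)^2\ge E(H)^2+\frac{\big|\sum_j\langle B_jH,u_j\rangle\big|^2}{\sum_j\|u_j\|^2}.
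$$
By (4.2), $B_jH=[q_jp]+o(1)$ and $u_j=[\psi_jp]+o(1)$. Since $q_j-(q_j)_+=1$, we have $E(H)^2\to m$. Hence
$$
\liminf_{n\to\infty}\Lambda_n^2\ge1+\frac{\big|\int_{\mathbb T^m}|p|^2\sum_jq_j\overline{\psi_j}\big|^2}{m\int_{\mathbb T^m}|p|^2\sum_j|\psi_j|^2}, \tag{4.3}
$$
provided the denominator is nonzero.

Now use $(\eta_1,\dots,\eta_{m-1},z_m)$ as coordinates on the torus. Choose $p$ so that $|p|^2$ is a product of Fejér kernels centered at $\eta_j=\zeta^j$, and let their order tend to infinity. The two integrals in (4.3) converge to averages over the circle $z_j=\zeta^jz$, $|z|=1$. On this circle,
$$
q_j=\frac{1-z^m}{1-\zeta^jz}=\sum_{s=0}^{m-1}(\zeta^jz)^s,\qquad\psi_j=\sum_{s=1}^{m-1}(\zeta^jz)^s .
$$
Both averages equal $m(m-1)$, so the right side of (4.3) tends to $m$. This proves the lower bound in Theorem 3.6(ii).

### Example 3: The ball

For comparison, replace $D$ by the unit ball. Then $\Lambda_n=1$ for all $m$ and $n$. This is a consequence of the known structure of Sobolev orthogonal polynomials [17, 13, 9], and it can be checked directly.

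Let $u$ be the componentwise projection of a real gradient $\nabla H$ onto $\mathbb P_{n-1}^m$. Put $c=\partial_iu_j-\partial_ju_i$ and $\psi=(1-|\mathbf x|^2)c$. The polynomial $\psi$ has degree at most $n$ and vanishes on the sphere. Thus
$$
\int c\,\psi=\int(u_i\partial_j\psi-u_j\partial_i\psi)=\int(\partial_iH\,\partial_j\psi-\partial_jH\,\partial_i\psi)=0 .
$$
It follows that $c=0$, so $u$ is a gradient. On a ball, the SP and non-SP methods therefore have the same large-sample limit for exact data.

## 5. Conclusion

We have determined, up to absolute constants, the approximation cost of requiring a polynomial reconstruction on a hypercube to be Hamiltonian. For $d$ degrees of freedom and total degree $n$, it is of order $\min\{d^{1/2},n^{1/4}\}$. On every box it is at most $3\sqrt{2d}$, and it is bounded independently of $d$ for Hamiltonians with interactions of bounded order. The exact value of $\sup_n\Lambda_n$ within $[\sqrt{2d},3\sqrt{2d}]$ remains open. The proofs use the uniform measure, and other sampling measures on the box, such as the Chebyshev measure, are not covered.

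## Appendix A. Proof of Theorem 3.5

We split the coordinates smoothly into those of low and high degree, using a quadratic partition of unity as in the IMS localization formula [5]. Only pieces with at most $\kappa+1$ high coordinates need attention. For these, we merge all the low coordinates into one accretive operator and apply Lemma 3.2. Throughout, $H$ is a polynomial.

**Step 1: A univariate partition.** Let $\vartheta_k=0$ for $k\le\kappa$ and $\vartheta_k=\pi/2$ for $k\ge2\kappa$, with linear interpolation in between. Let $\chi^0$ and $\chi^1$ multiply the $k$-th Legendre coefficient by $\chi_k^0=\cos\vartheta_k$ and $\chi_k^1=\sin\vartheta_k$, respectively.

Summation by parts in (2.2) gives $B\chi^b=Z^bB$ for $b=0,1$. Here $Z^b=\chi^b+C^b$, with $(C^bv)_0=0$ and
$$
(C^bv)_k=\sum_{l=k+2,k+4,\dots}\sqrt{\frac{2k-1}{2l-1}}\,(\chi_l^b-\chi_{l-2}^b)\,v_l,\qquad k\ge1 .
$$
The sum of $2k-1$ over the positive integers $k=l-2,l-4,\dots$ equals $(l-1)(l-2)/2$. The Hilbert–Schmidt norms therefore satisfy
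$$
\|C^0\|_{\rm HS}^2+\|C^1\|_{\rm HS}^2\le\sum_{l\ge3}\frac{l-2}4(\vartheta_l-\vartheta_{l-2})^2\le\frac\kappa2\cdot\frac\pi\kappa\cdot\pi=\frac{\pi^2}2 .
$$
We used that the increments vanish for $l-2\ge2\kappa$, lie in $[0,\pi/\kappa]$, and have sum at most $\pi$.

Since $(\chi^0)^2+(\chi^1)^2=I$, the block row and the block column formed by $\chi^0,\chi^1$ have norm one. The block row and the block column formed by $Z^0,Z^1$ thus have norm at most
$$
C_*=1+\pi/\sqrt2 .
$$

**Step 2: Localization.** For $S\subset\{1,\dots,m\}$, let $\chi_S$ act as $\chi^1$ on the indices in $S$ and as $\chi^0$ on the others. Then $\sum_S\chi_S^2=I$. Moreover $B_i\chi_S=Z_{i,S}B_i$, where $Z_{i,S}$ is obtained by replacing the $i$-th factor $\chi^b$ of $\chi_S$ by $Z^b$. All these operators leave $\mathbb W$ invariant.

For fixed $i$, the block row and the block column $(Z_{i,S})_S$ are tensor products of one operator of norm at most $C_*$ and $m-1$ operators of norm one. Invariance of $\mathbb W$ gives $\Pi^\perp Z_{i,S}=\Pi^\perp Z_{i,S}\Pi^\perp$. Hence the column bound and (2.4) yield
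$$
\sum_SE(\chi_SH)^2\le C_*^2E(H)^2 . \tag{A.1}
$$
Let $h_S\in\mathbb W$ attain $E_{\rm sp}(\chi_SH)$, and put $h=\sum_S\chi_Sh_S\in\mathbb W$. Then
$$
B_i(H-h)=\sum_SZ_{i,S}B_i(\chi_SH-h_S),
$$
and the row bound yields
$$
E_{\rm sp}(H)^2\le C_*^2\sum_SE_{\rm sp}(\chi_SH)^2 . \tag{A.2}
$$
Since $3\sqrt3\,C_*^2<54$, it remains to prove that each $F=\chi_SH$ satisfies
$$
E_{\rm sp}(F)\le3\sqrt{3\kappa}\,E(F). \tag{A.3}
$$

Every multi-index occurring in $F$ has $\alpha_i\ge\kappa+1$ for $i\in S$, and $\alpha_j\le2\kappa-1$ for $j\notin S$. Suppose that $|S|\ge\kappa+2$. Then every multi-index occurring in any $B_iF$ has at least $\kappa+1$ entries that are $\ge\kappa+1$. By (3.6), it lies outside $\mathcal A$. Hence $E(F)=\|\nabla F\|\ge E_{\rm sp}(F)$, and (A.3) holds. From now on, $|S|\le\kappa+1$.

**Step 3: Merging the low coordinates.** Set $\mu_0=\nu_0=0$ and
$$
\mu_k=k(k+1)\sqrt{\frac{2k+1}{2k-1}},\qquad\nu_k=\frac{k(k+1)(2k+1)}2,\qquad k\ge1 .
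$$
For $c_k=k(k+1)$ we have $c_k-c_{k-2}=2(2k-1)$. Lemma 3.1 then gives
$$
\operatorname{Re}\sum_k\mu_k(Bf)_k\overline{f_k}=\sum_k\nu_k|f_k|^2+\|Bf\|^2 . \tag{A.4}
$$

Let $\mathcal X_0$ be the space of polynomials in the variables $x_j$, $j\notin S$, of degree at most $2\kappa-1$ in each. For $i\in S$, let $\mathcal X_i$ be a space of univariate polynomials of degree so large that
$$
F\in\mathcal X=\mathcal X_0\otimes\bigotimes_{i\in S}\mathcal X_i .
$$
For $U\in\mathcal X$, define
$$
(X_0U)_\alpha=\frac1{2\lambda_\alpha}\sum_{j\notin S}a_j\mu_{\alpha_j}(B_jU)_\alpha,\qquad
\lambda_\alpha=\Big(\sum_{j\notin S}a_j^2\nu_{\alpha_j}\Big)^{1/2},
$$
with $(X_0U)_\alpha=0$ when $\lambda_\alpha=0$. This operator acts only on the factor $\mathcal X_0$, and it leaves $\mathcal W=\mathbb W\cap\mathcal X$ invariant. We verify three properties.

First, $X_0$ is accretive. Fix $j\notin S$ and all indices except $k=\alpha_j$. On this line, the contribution of the $j$-th term to $2\operatorname{Re}\langle X_0U,U\rangle$ is the left side of (3.3) with
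$$
c_k=\frac{a_j^2k(k+1)}{2\sqrt{a_j^2\nu_k+\delta}}
=\frac{a_j^2}2\left(\frac{a_j^2}2\Big(\frac1k+\frac1{k+1}\Big)+\frac{\delta}{k^2(k+1)^2}\right)^{-1/2},
$$
where $\delta\ge0$ does not depend on $k$. This sequence is positive and increasing, so the contribution is nonnegative.

Second, let $\lambda U$ have coefficients $\lambda_\alpha U_\alpha$. Summing (A.4) over the lines in each direction $j\notin S$, with weight $a_j^2$, gives
$$
\|\lambda U\|^2+\sum_{j\notin S}\|B_jU\|^2=2\operatorname{Re}\langle X_0U,\lambda U\rangle\le\|X_0U\|^2+\|\lambda U\|^2 .
$$
Consequently,
$$
\|\nabla U\|^2\le\|X_0U\|^2+\sum_{i\in S}\|B_iU\|^2 . \tag{A.5}
$$

Third, for $1\le k\le2\kappa-1$,
$$
\frac{\mu_k^2}{\nu_k}=\frac{2k(k+1)}{2k-1}\le k+3\le4\kappa .
$$
The Cauchy–Schwarz inequality gives $|(X_0F)_\alpha|^2\le\kappa\sum_{j\notin S}|(B_jF)_\alpha|^2$ for each $\alpha$. Summing over $\alpha\notin\mathcal A$, we obtain
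$$
\|\Pi^\perp X_0F\|^2\le\kappa\sum_{j\notin S}E_j(F)^2 . \tag{A.6}
$$

**Step 4: Completion of the proof.** Apply Lemma 3.2 to the operators $X_0$ and $B_i$, $i\in S$. The orthogonal projector of $\mathcal X$ onto $\mathcal W$ is the restriction of $\Pi$. By (A.5) and (A.6),
$$
E_{\rm sp}(F)\le3\sqrt\kappa\Big(\sum_{j\notin S}E_j(F)^2\Big)^{1/2}+3\sum_{i\in S}E_i(F)
\le3\sqrt{\kappa+|S|}\;E(F).
$$
Since $\kappa+|S|\le2\kappa+1\le3\kappa$, this proves (A.3). Together with (A.1) and (A.2), it gives $\Lambda\le54\sqrt\kappa$. ∎

## References

[1] W. Arveson, *Interpolation problems in nest algebras*, J. Funct. Anal., 20 (1975), pp. 208–233.

[2] S. L. Brunton, J. L. Proctor, and J. N. Kutz, *Discovering governing equations from data by sparse identification of nonlinear dynamical systems*, Proc. Natl. Acad. Sci. USA, 113 (2016), pp. 3932–3937.

[3] C. Canuto and A. Quarteroni, *Approximation results for orthogonal polynomials in Sobolev spaces*, Math. Comp., 38 (1982), pp. 67–86.

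[4] M. Costabel and A. McIntosh, *On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains*, Math. Z., 265 (2010), pp. 297–320.

[5] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, Berlin, 1987.

[6] R. G. Durán, *An elementary proof of the continuity from $L_0^2(\Omega)$ to $H_0^1(\Omega)^n$ of Bogovskii's right inverse of the divergence*, Rev. Un. Mat. Argentina, 53 (2012), pp. 59–78.

[7] A. Ern, T. Gudi, I. Smears, and M. Vohralík, *Equivalence of local- and global-best approximations, a simple stable local commuting projector, and optimal hp approximation estimates in H(div)*, arXiv:1908.08158.

[8] L. Fernández, F. Marcellán, T. E. Pérez, M. A. Piñar, and Y. Xu, *Sobolev orthogonal polynomials on product domains*, arXiv:1406.0762.

[9] L. E. Figueroa, *Weighted Sobolev orthogonal polynomials and approximation in the ball*, arXiv:2308.05469.

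[10] S. Greydanus, M. Dzamba, and J. Yosinski, *Hamiltonian neural networks*, in Advances in Neural Information Processing Systems 32, 2019.

[11] J. Guzmán and A. J. Salgado, *Estimation of the continuity constants for Bogovskiĭ and regularized Poincaré integral operators*, arXiv:2010.04105.

[12] J. Hu, D. Martín de Diego, J.-P. Ortega, and M. Vaquero, *Learning Hamiltonians from trajectory data with kernel methods*, arXiv:2610.17835.

[13] H. Li and Y. Xu, *Spectral approximation on the unit ball*, SIAM J. Numer. Anal., 52 (2014), pp. 2647–2675.

[14] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, Amsterdam, 1970.

[15] K. Wu, T. Qin, and D. Xiu, *Structure-preserving method for reconstructing unknown Hamiltonian systems from trajectory data*, SIAM J. Sci. Comput., 42 (2020), pp. A3704–A3729; arXiv:1905.10396.

[16] K. Wu and D. Xiu, *Numerical aspects for approximating governing equations using data*, J. Comput. Phys., 384 (2019), pp. 200–221.

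[17] Y. Xu, *Sobolev orthogonal polynomials defined via gradient on the unit ball*, J. Approx. Theory, 152 (2008), pp. 52–65.
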